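# Sharp Error Bounds for Class Cover Catch Digraph Classifiers on Separated Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Priebe, Marchette, DeVinney and Socolinsky (2003) state that the class cover catch digraph classifier is consistent for strictly separable classes. We determine how far this result can be taken when the class supports are compact and disjoint. For unrestricted dominating sets it is false: an atomless example in the Euclidean plane has limiting expected error at least $4/15$. For greedy dominating sets it is true, and the worst-case error has exact order $(\log n)^2/n$, even for bounded densities in the plane. If the greedy algorithm may omit $\alpha=o(n)$ observations and each ball may contain $\beta=o(n)$ non-target observations, consistency holds for all such problems if and only if $\beta\log(n/(\alpha+1))=o(n)$. For bounded densities in Euclidean $\mathbb R^d$, $d\ge2$, the worst-case error over unrestricted dominating sets has exact order $n^{-2/(d+1)}$. Each lower bound uses a distribution that does not depend on $n$.

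**Keywords:** Classification; Class cover; Consistency; Greedy algorithm; Lower bound.

## 1. Introduction

We consider two-class classification from $n$ independent labeled observations, with positive prior probabilities and class-conditional distributions $F_0,F_1$ on a metric space. We call the problem *separated* if $F_0$ and $F_1$ are carried by compact sets at distance $\delta>0$. The Bayes error is then zero. So is the error of the nearest neighbor classifier, except with exponentially small probability, since it suffices that each point of each support be closer than $\delta$ to an observation.

Class cover catch digraphs (*cccd*s) are due to Priebe, DeVinney and Marchette (2001). Priebe, Marchette, DeVinney and Socolinsky (2003), hereafter PMDS, build a classifier from their dominating sets. Theorem 2 of PMDS asserts consistency on continuous, finite dimensional, separated problems when the robustness parameters $\alpha,\beta$ are zero. PMDS compute dominating sets greedily, but neither the statement nor the proof restricts how the sets are chosen, and no rate is given. Manukyan and Ceyhan (2016) quote the result, and Manukyan and Ceyhan (2017) give analogues for other proximity regions.

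The closest later work is Gottlieb, Sharabi and Weiss (2023). Their greedy weighted condensing rule is the basic *cccd* classifier, and they prove error bounds and consistency for it by sample compression (Littlestone and Warmuth 1986). Similar analyses of greedy covers appear in Haussler (1988) and Marchand and Shawe-Taylor (2002). Our first three upper bounds are routine uses of that method. Compression bounds are known to be tight for some compression schemes (Floyd and Warmuth 1995; Hanneke and Kontorovich 2018). That leaves open whether this particular classifier does better on a fixed, low dimensional problem with a margin.

Our contribution is four examples showing that it need not. They give the following exact worst-case orders for the expected error when $\alpha=\beta=0$.

| Dominating sets | Order | Lower bound holds for |
|---|---|---|
| Any, with at most $k$ balls, $5\le k\le n$ | $(k/n)\log(en/k)$ | atomless classes in $\mathbb R^2$ |
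| Minimum | $(\log n)/n$ | bounded densities in $\mathbb R^d$, $d\ge2$ |
| Greedy, as in PMDS | $(\log n)^2/n$ | bounded densities in $\mathbb R^d$, $d\ge2$ |
| Any, given bounded densities in Euclidean $\mathbb R^d$, $d\ge 2$ | $n^{-2/(d+1)}$ | uniform distributions on boxes |

The first row, with $k=n$, contradicts the PMDS theorem as stated. We also find the exact condition on sublinear $\alpha,\beta$ under which the greedy classifier remains consistent. For instance, $\alpha=0$ and $\beta=\lfloor n/\log n\rfloor$ make it inconsistent on a separated problem in $\mathbb R^3$.

### 1.1 Notation

The metric is $\rho$, open balls are $B(x,r)$, and $|\cdot|$ denotes Euclidean norm or cardinality. The class $j$ observations form $\mathcal X_j$. We write $L(g)$ for the probability of misclassification given the training data. Consistency means $EL(g)\to0$.

Positive constants $c,C$ may change from line to line. They may depend on the problem and on the parameter $\tau$ below, but not on $n$ or $k$. We take $n$ large throughout, and *w.h.p.* means with probability tending to one. The events that disjoint sets contain no observation are pairwise negatively correlated, as are their complements. A sum of pairwise negatively correlated indicators has variance at most its mean.

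## 2. Class Cover Catch Digraphs

### 2.1 Digraphs

Let $\alpha,\beta=o(n)$ be non-negative integers, common to both classes. We set $L=1$ on the exponentially unlikely event that a class has at most $\max(\alpha,\beta)$ observations.

For $x\in\mathcal X_j$, let $r(x)$ be the $(\beta+1)$st smallest distance from $x$ to $\mathcal X_{1-j}$. We say that $x$ *catches* $y\in\mathcal X_j$ if $\rho(x,y)<r(x)$. This relation defines the digraph $D_j$. Let $r^-(x)$ be the largest distance from $x$ to an observation that it catches.

### 2.2 Dominating Sets

A set $S_j\subset\mathcal X_j$ is *dominating* if every vertex of $D_j$ is caught by a member of $S_j$. The least size of such a set is $\gamma(D_j)$.

The *greedy algorithm* of PMDS repeatedly selects a vertex catching the most uncaught vertices, and stops when at most $\alpha$ remain. Vertices already caught stay eligible for selection. Our results hold for every way of breaking ties.

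**Lemma 1** *Suppose the supports of a separated problem are partitioned into $N$ sets of diameter less than $\delta$. Then $\gamma(D_0)+\gamma(D_1)\le N$, and the greedy algorithm selects at most $1+N\log(n/(\alpha+1))$ vertices from each class.*

*Proof:* Since $r(x)\ge\delta$, each observation catches all observations in its own part. This gives the first claim. It also shows that each greedy step catches at least a fraction $1/N$ of the remaining vertices. Hence step $t+1$ occurs only if $ne^{-t/N}\ge\alpha+1$. ∎

## 3. Classification

Fix $\tau\in(0,1]$ and put $r_\tau=(1-\tau)r^-+\tau r$. The *cccd* classifier is
$$g(z)=I\{\sigma_1(z)<\sigma_0(z)\},\qquad \sigma_j(z)=\min_{x\in S_j}\frac{\rho(x,z)}{r_\tau(x)}.$$
The class covers are $C_j=\bigcup_{x\in S_j}B(x,r_\tau(x))$, and $g=j$ on $C_j\setminus C_{1-j}$. In particular, $g$ makes no training errors if $\beta=0$ and both sets are dominating.

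Each theorem below holds for every $\tau\in(0,1]$. We prove the upper bounds (a) in this section. The lower bound (b) of Theorem $i$ is Example $i$ of Section 4.

### 3.1 Unrestricted Dominating Sets

For $\alpha=\beta=0$, let $L_n(k)$ be the largest value of $L(g)$ over dominating sets with $|S_0|+|S_1|\le k$, or zero if there are none. Thus $L_n(n)$ is the largest error over all dominating sets.

**Theorem 1** *(a) For every separated problem, $EL_n(k)\le C(k/n)\log(en/k)$ for $1\le k\le n$.*

*(b) There is a separated problem in the Euclidean plane, with atomless $F_0,F_1$, for which*
$$\liminf_{n\to\infty} EL_n(n)\ge\frac4{15}\qquad\text{and}\qquad EL_n(k)\ge c\,\frac kn\log\frac{en}k\quad(5\le k\le n).$$

Thus a bound $k=k_n$ on the number of balls guarantees consistency exactly when $k_n=o(n)$.

*Proof of (a):* We may assume $k\le n/6$. Choose a subsample of size $3k$ containing each center, its nearest non-target observation, and the farthest observation that it catches. The centers have the same radii in this subsample as in the full sample. Hence $g$ is one of at most $2^{3k}\binom n{3k}$ classifiers, each determined by the observations with $3k$ specified indices. It is correct on the other $n-3k\ge n/2$ observations. The probability that such a classifier has error exceeding $\epsilon$ is therefore at most $(2en/(3k))^{3k}e^{-\epsilon n/2}$. Truncate this bound at one and integrate over $\epsilon$. ∎

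### 3.2 Greedy and Minimum Dominating Sets

**Theorem 2** *Let $\alpha=\beta=0$.*

*(a) For every separated problem, minimum dominating sets give $EL(g)\le C(\log n)/n$, and greedy dominating sets give $EL(g)\le C(\log n)^2/n$.*

*(b) For each $d\ge2$ there is a separated problem in Euclidean $\mathbb R^d$, with bounded densities, on which the following holds w.h.p. We have $\gamma(D_0)+\gamma(D_1)\le6$, while every greedy run selects at least $c\log n$ balls and has $L(g)\ge c(\log n)^2/n$. On a second such problem, w.h.p. every greedy run returns minimum dominating sets and has $L(g)\ge c(\log n)/n$.*

*Proof of (a):* Combine Lemma 1 with Theorem 1(a). ∎

### 3.3 The Robustness Parameters

**Theorem 3** *Let $\alpha=\alpha_n$ and $\beta=\beta_n$ be deterministic and $o(n)$, and let $g$ be the greedy classifier.*

*(a) The classifier is consistent on every separated problem if*
$$\beta_n\log\frac n{\alpha_n+1}=o(n).\tag{1}$$

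*(b) There is a single separated problem in Euclidean $\mathbb R^3$, with atomless $F_0,F_1$, on which it is inconsistent whenever (1) fails.*

*Proof of (a):* By Lemma 1 there are at most $k=\lfloor2+2N\log(n/(\alpha+1))\rfloor$ balls. At most $2\alpha$ observations lie outside their own cover, and at most $k\beta$ lie in the opposite cover. Each ball is determined by three observations, so $g$ is described by one of at most $n^{3k}$ lists of indices. Apply Hoeffding's inequality to the observations outside each list and take a union bound. This gives, w.h.p.,
$$L(g)\le\frac{2\alpha+k\beta}{n-3k}+C\sqrt{\frac{k\log n}n},$$
which tends to zero under (1). ∎

### 3.4 Euclidean Problems with Densities

The PMDS theorem can also be repaired by restricting the problem instead of the dominating sets.

**Theorem 4** *Consider separated problems in Euclidean $\mathbb R^d$, $d\ge2$, with $\alpha=\beta=0$.*

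*(a) If $F_0,F_1$ have Lebesgue densities, then $EL_n(n)\to0$. If the densities are bounded, then $EL_n(n)\le Cn^{-2/(d+1)}$.*

*(b) There is a problem with $F_0$ uniform on a box and $F_1$ uniform on two boxes for which $EL_n(n)\ge cn^{-2/(d+1)}$.*

This is the rate familiar from estimating convex sets (Mammen and Tsybakov 1995). Uniform laws for related classes of sets are given by Cuevas, Fraiman and Pateiro-López (2012). We reduce to convex sets by inversion, a device used in computational geometry by Brown (1979).

*Proof of (a):* An *$\epsilon$-bracket* for a set $J$ is a pair $J^-\subset J\subset J^+$ with $\mathrm{vol}(J^+\setminus J^-)\le\epsilon$. For $d\ge2$, some collection of at most $\exp(C\epsilon^{-(d-1)/2})$ such pairs brackets every compact convex subset of a fixed ball (Bronshtein 1976; van der Vaart and Wellner 1996, Corollary 2.7.9).

Let $\Omega$ be the union of the supports. Every radius $r_\tau$ is at least $\tau\delta$. Cover $\Omega$ by finitely many fixed balls $B(o_i,\tau\delta/2)$. Let $U_i$ be the union of those balls of $C_j$ whose centers lie in $B(o_i,\tau\delta/2)$. Each of them contains $B(o_i,\tau\delta/2)$, so the inversion $z\mapsto(z-o_i)/|z-o_i|^2$ maps its complement, together with $\infty$, to a closed ball of points of norm at most $2/(\tau\delta)$. Thus either $U_i$ is empty or its complement is mapped to a compact convex subset of a fixed ball.

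The Jacobian of the inversion is bounded away from zero on $\Omega$, so brackets pull back with their volumes multiplied by at most a constant. Taking unions and complements, we obtain $\exp(C\epsilon^{-(d-1)/2})$ brackets of volume $C\epsilon$ for all possible sets $J=\Omega\setminus(C_j\setminus C_{1-j})$.

The set $J$ contains every misclassified point of the class $j$ support and no class $j$ observation. A fixed set $J^-$ receiving class $j$ observations with probability $p$ contains none of them with probability at most $e^{-np}$. A union bound and integration give
$$EL_n(n)\le\frac{C\epsilon^{-(d-1)/2}}n+\sum_{j=0}^1\ \sup_{\mathrm{vol}(J')\le C\epsilon}F_j(J'),\qquad 0<\epsilon<1.$$
Both claims follow on taking $\epsilon=n^{-2/(d+1)}$. ∎

## 4. Examples

The first three examples share a layout. Class 0 has mass near a sphere, and one ball barely covers that mass. Class 1 balls then reach through the gaps between class 0 observations and cause errors there.

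Let $u(\theta)=e_1\cos\theta+e_2\sin\theta$ and $\eta=10^{-3}$. Omitted coordinates are zero. Each distribution is made of *pieces* lying within $0.01$ of the anchors below. W.h.p. each piece has more than $\max(\alpha,\beta)$ observations. Comparing distances between anchors then gives the last two columns, with radii correct to within $0.03$. Every observation catches all observations in its own piece.

| Piece | Class | Anchor | Radius $r$ | Other pieces it may catch from |
|---|---|---|---|---|
| $K$ | 0 | $(0,0)$ | $2$, set by $W$ | $V$ |
| $V$ | 0 | $(2,0)$ | $1$ | none |
| $G$ | 0 | $(3.8,0.8)$ | $0.82$ | none |
| $W$ | 1 | $(-2,0)$ | $2$ | none |
| $A$ | 1 | $(3,0)$ | $1$, set by $V$ | $T,H,H^\pm$ |
| $T$ | 1 | $(3,1)$ | $0.82$ | none |
| $H$ (Example 2) | 1 | $(4,0)$ | $0.82$ | none |
| $H^\pm$ (Example 3) | 1 | $(3,0,\pm1)$ | $\sqrt2$, set by $V$ | $A,T$ |

The piece $G$ serves only to limit the radii in $T$ and $H$. We always have $V\subset\{|z|\le2\}$ and $K\subset\{x:\langle x,e_1\rangle\le-|x|/2\}$.

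**Lemma 2** *Suppose some observation in $K$ catches all observations in $V$, and more than $\beta$ class 1 observations lie within $\epsilon$ of $-2e_1$. Then the greedy set $S_0$ consists of one observation from $K$ and one from $G$, and $\sigma_0(z)\ge|z|/(2+\epsilon)$ for $z\in V$.*

*Proof:* The first vertex selected from $K\cup V$ must catch all observations there, so it lies in $K$. Exactly one further vertex is needed, for $G$. For $x\in K$ and $z\in V$, the condition on $K$ gives $|x+2e_1|\le2$ and $\langle x,z\rangle\le0$. Hence $r_\tau(x)\le2+\epsilon$ and $|z-x|\ge|z|$. The scaled distance from $z$ to the center in $G$ exceeds one. ∎

For unit vectors $\omega,\omega'$ we use the identity
$$|s\omega-s'\omega'|^2=(s-s')^2+ss'|\omega-\omega'|^2.\tag{2}$$
We also use the point $p=(3,1)$ and the curve
$$a(\theta)=\frac{3u(\theta)}{3\cos\theta+\sin\theta-2},\qquad|\theta|\le\eta.$$
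Direct calculation gives $a(0)=(3,0)$, $|a'(\theta)|\le5$ and $|a(\theta)-p|=|a(\theta)|-2$.

### 4.1 Example 1: Inconsistency in the Plane

Let $U$ be uniform on $[0,1]$ and $\Theta$ uniform on $[0,\eta]$. The six pieces carry the laws of
$$V:\ 2u(\Theta),\qquad K:\ (-\eta U^8,0),\qquad G:\ (3.8+\eta U,\,0.8),$$
$$A:\ a(\Theta),\qquad W:\ (-2-\eta U^4,0),\qquad T:\ p+\eta U^4e_2.$$
The pieces $V$ and $A$ have probability $0.48$ each, and the others $0.01$ each.

W.h.p. some observation $x\in K$ has $|x|\le n^{-7}$, and the distance from $-2e_1$ to $\mathcal X_1$ lies in $[n^{-5},n^{-3}]$. Then $r(x)>2+|x|$, so $x$ catches all observations in $V$. We take $S_0$ greedy. Lemma 2 gives $\sigma_0\ge1-n^{-3}$ on $V$.

We claim that w.h.p., for every choice of $S_1$,
$$x\in S_1\cap A,\quad z\in V,\quad|x-z|\le r(x)-n^{-9/4}\quad\Longrightarrow\quad g(z)=1.\tag{3}$$
Put $\ell=(\log n)/n$. W.h.p. all spacings of the uniform variables generating the observations in $V$ and in $T$ are at most $C\ell$. By (2), and since $|x-z|\ge|x|-2=|x-p|$, any $x$ as in (3) has
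$$n^{-9/4}\le r(x)-|x-p|\le C\ell^2.$$
The function $f(v)=|x-p-\eta v^4e_2|$ has derivative between $cv^3$ and $Cv^3$. It therefore equals $r(x)$ at some $v^*\in[cn^{-9/16},C\ell^{1/2}]$. Some observation in $T$ has parameter in $[v^*-C\ell,v^*)$, so $r(x)-r^-(x)\le C\ell^{5/2}=o(n^{-9/4})$. Thus $\sigma_1(z)\le1-n^{-9/4}/3<\sigma_0(z)$, proving (3).

*The constant.* Take $S_1=\mathcal X_1$ and fix $z=2u(\psi)$ with $0<\psi<\eta$. Magnify angles about $\psi$ by the factor $0.48n/\eta$. The observed angles in $V$ and in $A$ converge to independent Poisson processes of unit rate. The positions closer to the origin than to any point of the first process form an interval of length $(E_1+E_2)/2$, with $E_1,E_2$ independent standard exponentials. The second process meets this interval with probability $1-(2/3)^2=5/9$.

If the magnified angle of $x\in A$ is closer to the origin by a fixed $\epsilon>0$, then (2) gives $r(x)-|x-z|\ge c\epsilon^2n^{-2}$, and (3) applies. Letting $\epsilon\downarrow0$ gives $\liminf P[g(z)=1]\ge5/9$. By Fatou's lemma,
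$$\liminf EL_n(n)\ge0.48\cdot\frac59=\frac4{15}.$$

*Dependence on $k$.* Put $\Lambda=\log(en/k)$ and divide $[0,\eta]$ into $m=\lceil n/\Lambda\rceil\le n$ equal intervals. Call an interval *good* if it contains no observed angle from $V$ and its middle fifth contains one from $A$.

Condition on the numbers of observations in $V$ and $A$, which w.h.p. lie in $[0.4n,0.5n]$. The two sets of angles are now independent, so the events that intervals are good are pairwise negatively correlated. The expected number $\mu$ of good intervals satisfies
$$\mu\ge cme^{-0.6\Lambda}\ge ck\,e^{0.4\Lambda}/\Lambda\ge ck.$$
By the Paley–Zygmund inequality, at least $\mu/2$ intervals are good with probability at least $\mu/(4\mu+4)\ge c$.

On this event, form $S_1$ from one observation in $W$, one in $T$, and one from the middle fifth of each of at least $\min(k-4,\mu/2)$, and at most $k-4$, good intervals. This set is dominating, and $|S_0|+|S_1|\le k$. By (2), if the angle of $z\in V$ lies in the same middle fifth as that of a chosen $x$, then $r(x)-|x-z|\ge cm^{-2}\ge cn^{-2}$. So (3) yields at least $ck$ disjoint misclassified arcs, each of probability at least $c\Lambda/n$. This proves Theorem 1(b). ∎

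The PMDS proof relies on strict separability making the boundary of the limiting cover a null set. Here the arc $V$, of probability $0.48$, lies on that boundary for class 0.

The example also applies if "continuous" in PMDS is read as "having a density", since their theorem allows general distance functions. Place the six parameter intervals disjointly on the line, and let $\rho$ be the Euclidean distance between the corresponding planar points. The densities are then piecewise constant, and $\rho$ induces the usual topology on the intervals. In particular, balls about support points have positive probability, as PMDS require.

### 4.2 Example 2: The Greedy Algorithm

Here the algorithm is forced to choose order $\log n$ balls, each reaching into a gap of probability of order $(\log n)/n$. Geometrically decreasing weights are the classical way to prolong greedy covering (Johnson 1974). We add small cones that reward the algorithm for finding large gaps.

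For $t\ge1$ put $\phi_t=-\eta^t$, $w_t=\eta^{3t}$, and
$$o_t=3u(\phi_t),\quad v_t=u(\phi_t+\pi/2),\quad p_t=o_t+v_t,\quad q_t=(4-\eta^{2t})u(\phi_t).$$
Define the following subsets of $\mathbb R^d$:
$$\begin{aligned}
T_t&=\{y:|y-p_t|\le w_t,\ \langle y-p_t,v_t\rangle\ge|y-p_t|/2\},&&t\ge1,\\
A_t&=\{x:|x-o_t|\le w_t,\ |x-p_t|\ge|x|-2\},&&t\ge2,\\
H_t&=B(q_t,w_t),&&t\ge2.
\end{aligned}$$
Their unions over $t$ are the pieces $T,A,H$. Let $W=B(-2.005e_1,0.005)$, and let $F_1$ be uniform on $W\cup T\cup A\cup H$.

The pieces $K,V,G$ consist of all points within $0.01$ of their anchors that satisfy the restrictions preceding Lemma 2. Each has $F_0$-probability $1/3$. The density is constant on $K$ and on $G$, and proportional to $(2-|z|)^d$ on $V$. The priors are equal.

*Class 0.* Put $\epsilon=((\log n)/n)^{1/d}$. W.h.p. there are observations within $\epsilon$ of $0$ and of $-2e_1$. Since $n\epsilon^{d+1}\to0$, w.h.p. all observations in $V$ have norm less than $2-2\epsilon$. An observation within $\epsilon$ of $0$ has radius at least $2-\epsilon$, so it catches them all. Lemma 2 gives
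$$\sigma_0(z)\ge|z|/(2+\epsilon),\qquad z\in V.\tag{4}$$
Adding one vertex from each of $W,A,T,H$ shows that $\gamma(D_0)+\gamma(D_1)\le6$.

*Caps and radii.* For $x\in A$ and small $h>0$ define the cap
$$Q(x,h)=\big\{z:2-h\le|z|\le2,\ \big|z/|z|-x/|x|\big|\le\sqrt h\big\}\subset V.$$
Its probability lies between $ch^\kappa$ and $Ch^\kappa$, where $\kappa=(3d+1)/2$. Since $5.9\le|x||z|\le6.1$ for $z\in V$, identity (2) gives
$$|x-z|\le|x|-2+5h\ \text{ on }Q(x,h),\qquad|x-z|\ge|x|-2+h\ \text{ on }V\setminus Q(x,h).\tag{5}$$

From now on $h=(c_0(\log n)/n)^{1/\kappa}$, with $c_0$ so small that $Q(x,h)$ has probability at most $(\log n)/(8\kappa n)$. Then $\epsilon=o(h)$ and $nh^d\ge n^{1/3}$. Let $t_n$ be the largest $t$ with $w_t\ge h^{1/4}$. It has order $\log n$.

W.h.p. every observation $x\in A$ satisfies
$$|x|-2\le r(x)\le|x|-2+\sqrt h.\tag{6}$$
For the upper bound, take a $\sqrt h/4$-net of $A$ of size polynomial in $n$. Each cap $Q(x',\sqrt h/10)$ at a net point has probability at least $cn^{-1/2}$, so w.h.p. all of them contain observations. Now use (5) and the fact that $x\mapsto\rho(x,\mathcal X_0)-|x|$ is 2-Lipschitz.

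*The digraph.* With $\Delta=\phi_s-\phi_t$ we have $|p_t-o_s|^2=19-18\cos\Delta-6\sin\Delta$. This and (2) give
$$|p_t-o_s|\le1-\eta^t\quad(s>t),\qquad|p_t-o_s|\ge1+\eta^s\quad(s<t),$$
$$|q_t-o_t|=1-\eta^{2t},\qquad|q_t-o_s|\ge1+\eta^{2\min(s,t)}\quad(s\ne t).$$
By (6), the ball $B(x,r(x))$ of an observation $x\in A_s$ contains $B(o_s,1-2w_s)$ and lies in $B(o_s,1+2w_s+\sqrt h)$. For $2\le t\le t_n$ we have $\sqrt h\le w_t^2$, and therefore:

- (i) Each observation in $A_t$ catches all observations in $A\cup H_t\cup T_1\cup\dots\cup T_{t-1}$. It catches none in $H_s$ for $s\ne t$, and none in $T_s$ for $s>t$.
- (ii) No observation in $A_s$, $s\ne t$, catches anything in $H_t$.

For $x\in A_t$, the direction of $p_t-x$ is within $2w_t$ of $v_t$. Projecting on this direction gives
$$|y-x|\ge|p_t-x|+|y-p_t|/3\ge|x|-2+|y-p_t|/3,\qquad y\in T_t.\tag{7}$$
Together with (6), this yields:

- (iii) No observation in $A_t$ catches anything in $T_t'=T_t\setminus B(p_t,w_t/2)$.

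*A vertex facing a large gap.* We show that w.h.p. each $A_t$, $2\le t\le t_n$, contains an observation whose ball contains $B(p_t,h/2)$.

Take angles $\theta\in[0,w_t/10]$ spaced $3\sqrt h$ apart, and rotate the points $a(\theta)$ about the origin through $\phi_t$. This gives at least $ch^{-1/4}$ points $b$ with $|b-o_t|\le w_t/2$ and $|b-p_t|=|b|-2$. Their caps $Q(b,h)$ are disjoint, and each is empty with probability at least $cn^{-1/(8\kappa)}$. The expected number of empty caps exceeds $n^{1/(9\kappa)}$. By Chebyshev's inequality and a union bound, w.h.p. there is an empty cap for every $t$.

On $B(o_t,w_t)$, the function $|x-p_t|-|x|+2$ is 2-Lipschitz and has derivative at least $1/2$ in the direction $-v_t$. Hence the ball $B(b-hv_t/5,\,h/20)$ lies in $A_t$, and within $h/4$ of $b$. Since $nh^d\ge n^{1/3}$, w.h.p. all of these balls contain observations. If $Q(b,h)$ is empty and $x$ is such an observation, (5) gives
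$$r(x)\ge|b-p_t|+3h/4\ge|x-p_t|+h/2,$$
as required. Likewise, w.h.p. each $T_t$, $t\le t_n$, contains an observation $y$ with $h/4\le|y-p_t|<h/2$.

*The greedy run.* Let $J_t=\bigcup_{s>t}H_s\cup\bigcup_{s\ge t}T_s$. Then
$$\mathrm{vol}(J_t)\le0.6\,\mathrm{vol}(H_t),\qquad\mathrm{vol}(T'_{t-1})\ge\mathrm{vol}(H_t).$$
For $t\le t_n$, the expected number of observations in $H_t$ exceeds $n^{1/2}$. By Chernoff bounds, w.h.p. both $H_t$ and $T'_{t-1}$ contain more observations than $J_t$, for all $2\le t\le t_n$.

Disregard $W$ and the single step that catches it. We claim that the first choices are $x_2\in A_2,\dots,x_{t_n}\in A_{t_n}$. Suppose the choices so far are $x_2,\dots,x_{t-1}$. By (i) and (iii), the uncaught observations lie in $A\cup T_{t-1}\cup H_t\cup J_t$, and they include all those in $T'_{t-1}\cup H_t\cup J_t$. A vertex in $A_t$ leaves only observations in $J_t$ uncaught. By (ii) and the table, any other vertex misses all of $H_t$ or all of $T'_{t-1}$, and so leaves more. This proves the claim.

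By (i), the vertices of $A_t$ differ only in what they catch from $T_t$. So $x_t$ catches at least as many observations of $T_t$ as lie in $B(p_t,h/2)$. It must then catch one with $|y-p_t|\ge h/4$, and (7) gives $r^-(x_t)\ge|x_t|-2+h/12$.

*The error.* For $z\in Q(x_t,h/200)$, inequalities (4) and (5) give
$$\sigma_1(z)\le\frac{|x_t|-2+h/40}{|x_t|-2+h/12}\le1-\frac h{20}<1-\frac h{400}-\frac\epsilon2\le\sigma_0(z).$$
These $t_n-1$ caps are disjoint, because for $s<t\le t_n$ the directions of $x_s$ and $x_t$ differ by at least $\eta^s/2>2\sqrt h$. Each has probability at least $c(\log n)/n$. Hence $L(g)\ge c(\log n)^2/n$.

For the second problem, let $F_1$ be uniform on $W\cup A_2\cup H_2\cup T_1\cup T_2$. The same argument produces $x_2$ and one misclassified cap. The algorithm completes $S_1$ with one vertex from $W$ and one from $T$. Three vertices are necessary, since observations in $W$, $A_2$ and $T_2'$ can be caught only from $W$, $A_2$ and $T$ respectively. Two are necessary for class 0. This proves Theorem 2(b). ∎

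### 4.3 Example 3: Accumulated Contamination

We now make the greedy balls use their allowances of $\beta$ non-target observations in different places.

Put $w_t=\eta10^{-t}$. Choose $\phi_1,\phi_2,\ldots\in[0,\eta]$ successively so that
$$|\phi_t-\phi_s|\ge2w_s+\eta/(4t),\qquad s<t.\tag{8}$$
This is possible because at each step the forbidden set has length at most $4\eta/9+\eta/2<\eta$.

In $\mathbb R^3$, keep the pieces $K,V,G,W$ of Example 1 and their probabilities. The remaining pieces carry uniform distributions as follows.

- $T$ is the segment from $(3,0.99)$ to $(3,1.01)$, with probability $0.44$.
- $H^\pm$ is the union of the segments $H_t^\pm=\{3u(\phi_t)\pm se_3:1-w_t^2\le s\le1\}$, each with probability $10^{-t-2}$. We call $H_t^+\cup H_t^-$ *layer* $t$.
- $A$ is the arc $3u([0,\eta])$, with the remaining probability $0.05-1/450$.

Suppose (1) fails. We work along a subsequence on which $\beta\log(n/(\alpha+1))\ge c_0n$ for some $c_0>0$. Put
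$$b=\beta/n,\qquad\xi=\eta b,\qquad c_1=\min(1/28,\,c_0/5),\qquad m=\lfloor c_1/b\rfloor.$$
Then $c_0/\log n\le b\to0$.

*Radii.* W.h.p. the $(\beta+1)$st smallest distance from $-2e_1$ to $\mathcal X_1$ has order $b^4$, and some observation in $K$ has norm at most $n^{-7}$. Lemma 2 applies and gives $\sigma_0\ge1-Cb^4$ on $V$.

The Dvoretzky–Kiefer–Wolfowitz inequality shows that, w.h.p. and for every $\theta\in[0,\eta]$, the $(\beta+1)$st nearest observed angle in $V$ is at distance between $\xi$ and $3\xi$ from $\theta$. By (2), each observation $x=3u(\theta)\in A$ then has
$$1+5\xi^2\le r(x)^2\le1+54\xi^2.\tag{9}$$
The squared distance from $x$ to $3u(\phi_t)\pm se_3$ is $s^2+9|u(\theta)-u(\phi_t)|^2$. Consequently:

- (i) If $|\theta-\phi_t|\le\xi/2$, then $x$ catches all of layer $t$. W.h.p. such an $x$ exists for every $t\le m$.
- (ii) If $x$ catches anything in layer $t$, then $|\theta-\phi_t|\le3\xi+w_t$.

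Since $\eta/(4m)\ge7\xi$, condition (8) shows that the intervals in (ii), for $t\le m$, are at least $\xi$ apart. In particular, no vertex of $A$ catches from two of the first $m$ layers.

*The greedy run.* Again disregard $W$. By (9), no vertex of $A$ catches a point of $T$ with second coordinate at least $1.005$. The same holds for a vertex $3u(\phi_t)\pm se_3$, since $s^2$ is added both to the squared distances and to the bound on the squared radius. That part of $T$ has probability $0.11$, whereas $A\cup H^+\cup H^-$ has probability $0.05$. So w.h.p. the first choice lies in $T$ and catches exactly the observations in $T$. Number the following steps $1,2,\dots$.

Let $N_t^\pm$ count the observations in $H_t^\pm$, and $N_{>t}$ those in later layers. Our choice of $c_1$ gives $10^m\le\sqrt{n/(\alpha+1)}$, so $EN_m^\pm\ge\sqrt{n(\alpha+1)}/100$. Also $EN_{>t}=(2/9)EN_t^\pm$ and $\alpha=o(n)$. By Chernoff bounds, w.h.p.
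$$N_t^\pm>\max(N_{>t},\alpha),\qquad t\le m.\tag{10}$$

We show inductively that before step $t\le m$, layers $t,\dots,m$ are wholly uncaught, and at most $N_{>t-1}$ observations in $H^+\cup H^-$ are uncaught. This is true for $t=1$. If it is true for $t$, then (10) shows that the algorithm has not stopped. A vertex as in (i) would leave at most $N_{>t}$ observations uncaught, so the selected vertex $x_t$ does too. By (10), $x_t$ catches from both $H_t^+$ and $H_t^-$, and so lies in $A$. By (ii), it catches from none of the other first $m$ layers. This completes the induction, and shows that the angles $\theta_1,\dots,\theta_m$ of the selected vertices are at least $\xi$ apart.

*The error.* The sphere of radius $r(x_t)$ about $x_t$ crosses $T$, where w.h.p. all spacings are $O((\log n)/n)=o(\xi^2)$. Hence $r^-(x_t)^2\ge1+4\xi^2$. If $z=2u(\psi)\in V$ and $|\psi-\theta_t|<\xi/2$, then $|x_t-z|^2\le1+1.5\xi^2$, so
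$$\sigma_1(z)\le1-\xi^2<1-Cb^4\le\sigma_0(z).$$
These $m$ arcs are disjoint, and each has probability at least $0.24b$. Thus $L(g)\ge0.24\,bm$ w.h.p. along the subsequence, and $bm\to c_1>0$. This proves Theorem 3(b). ∎

### 4.4 Example 4: Three Boxes

Write $x=(x',x_d)$ and $I=[0,1]^{d-1}$. Let $F_0$ be uniform on $I\times[0,3]$ and $F_1$ uniform on $I\times([-3,-1]\cup[4,5])$, with equal priors. Put $m=\lceil n^{1/(d+1)}\rceil$ and $h=m^{-2}$, and divide $I$ into cubes $Q$ of side $1/m$.

*The dominating sets.* Take $S_1=\mathcal X_1$. Let $f(x)=\rho(x,\mathcal X_1)-x_d$, the depth to which the class 0 ball about $x$ extends below height zero. For each $Q$, let $x_Q$ minimize $f$ among the observations in $Q\times[3/2,3]$ with $f\ge dh$. If all the $x_Q$ exist, let them form $S_0$; otherwise take $S_0=\mathcal X_0$. This set is dominating, because for $x=x_Q$ and $y\in Q\times[0,3]$,
$$|x-y|^2\le x_d^2+dh<(x_d+dh)^2\le r(x)^2.$$

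We show that each $z\in I\times[0,h]$ is misclassified with probability at least $c$. Condition on the labels and on $\mathcal X_1$. W.h.p. $|\mathcal X_0|\ge n/3$ and every point of the class 1 support is within $\sqrt h$ of $\mathcal X_1$.

*The class 0 score.* The function $f$ is 2-Lipschitz. It is at least $1$ at height $3/2$ and negative at height $3$. So when $s\ge0$ and $(d+s)h\le1$, the part of $Q\times[3/2,3]$ where $dh\le f\le(d+s)h$ has volume at least $m^{1-d}sh/2\ge cs/n$. It is empty with probability at most $e^{-cs}$. In particular, w.h.p. all the $x_Q$ exist and have $f(x_Q)\le1$.

Let $\ell_Q/m$ be the distance from $z'$ to $Q$. For a constant $c_1>0$,
$$|z-x_Q|\ge(x_Q)_d-h+c_1\ell_Q^2h.$$
The sum $\sum_Qe^{-cc_1\ell_Q^2}$ is bounded uniformly in $n$ and $z$. Hence there is a constant $M$ such that, with probability at least $1/2$, all $Q$ satisfy $f(x_Q)\le(M-1+c_1\ell_Q^2)h$. Since $r(x_Q)\ge1$, this implies
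$$\sigma_0(z)\ge1-Mh.\tag{11}$$
The same bound, with the same $M$, holds conditionally on a given subset of $I\times[0,1]$ being empty. Such conditioning only increases the class 0 density on $I\times[3/2,3]$.

*The class 1 score.* Let $x$ be the class 1 observation nearest $(z',-1)$, and put $R=-x_d\in[1,1+\sqrt h]$. Then $|x-z|\le R+2h$. Put $M'=2M+3$. The shell
$$R+M'h\le|y-x|<R+(M'+1)h$$
meets the class 1 support in volume at least $ch$. A union bound over the observations $x$ with height in $[-1-\sqrt h,-1]$ shows that, except with probability $ne^{-cnh}\to0$, all such shells contain class 1 observations.

The ball $B(x,R+(M'+1)h)$ meets the class 0 support in volume $O(h^{(d+1)/2})=O(1/n)$. With probability at least $c$ it contains no class 0 observation. In that case $r^-(x)\ge R+M'h$, and
$$\sigma_1(z)\le\frac{R+2h}{R+M'h}<1-Mh.$$
Given this event, (11) has probability at least $1/2$. Thus $P[g(z)=1]\ge c$ uniformly in $z\in I\times[0,h]$. Integrating over $z$ gives $EL_n(n)\ge ch$, which proves Theorem 4(b). ∎

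## 5. Discussion

The examples have a common cause. A ball may extend to the opposite class, while an observation may be caught at the very edge of its own ball. Both scores can therefore be close to one, however far apart the classes are. The parameter $\tau$ does not prevent this, since it leaves the digraph unchanged.

A change to the digraph does prevent it. Take $\alpha=\beta=0$ and $\tau=1$, fix $0<\theta<1$, and let $x$ catch $y$ only when $\rho(x,y)<\theta r(x)$. If a point $z$ of the class $j$ support is within $\epsilon$ of $\mathcal X_j$, any dominating sets give $\sigma_j(z)<\theta+\epsilon/\delta$ and $\sigma_{1-j}(z)\ge1-\epsilon/\delta$. The error is zero once the samples are $(1-\theta)\delta/2$-dense in their supports. Flores-Velazco and Mount (2020) use a similar slack in nearest neighbor condensing.

Our greedy lower bounds concern the algorithm of PMDS, which Gottlieb, Sharabi and Weiss (2023) also use. The version in Manukyan and Ceyhan (2016) removes caught vertices from the candidates. It selects at most one vertex from each of the $N$ parts in Lemma 1. By the proofs in Section 3, it has expected error $O((\log n)/n)$ when $\alpha=\beta=0$, and is consistent for all $\alpha,\beta=o(n)$. Theorems 2 and 3 thus separate the two versions statistically.

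PMDS report roughly logarithmic growth in the number of balls for their face data. Example 2 shows that such growth can be due entirely to the greedy algorithm, although we make no claim about those data.

We do not know the best constant in place of $4/15$, or whether condition (1) is necessary for problems confined to the Euclidean plane.

## References

BRONSHTEIN, E.M. (1976), "ε-Entropy of Convex Sets and Functions," *Siberian Mathematical Journal*, 17, 393-398.

BROWN, K.Q. (1979), "Voronoi Diagrams from Convex Hulls," *Information Processing Letters*, 9, 223-228.

CUEVAS, A., FRAIMAN, R., and PATEIRO-LÓPEZ, B. (2012), "On Statistical Properties of Sets Fulfilling Rolling-Type Conditions," *Advances in Applied Probability*, 44, 311-329.

FLORES-VELAZCO, A., and MOUNT, D.M. (2020), "Coresets for the Nearest-Neighbor Rule," *Proceedings of the 28th European Symposium on Algorithms*.

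FLOYD, S., and WARMUTH, M. (1995), "Sample Compression, Learnability, and the Vapnik-Chervonenkis Dimension," *Machine Learning*, 21, 269-304.

GOTTLIEB, L.-A., SHARABI, T., and WEISS, R. (2023), "Weighted Distance Nearest Neighbor Condensing," arXiv:2310.15951.

HANNEKE, S., and KONTOROVICH, A. (2018), "A New Lower Bound for Agnostic Learning with Sample Compression Schemes," arXiv:1805.08140.

HAUSSLER, D. (1988), "Quantifying Inductive Bias: AI Learning Algorithms and Valiant's Learning Framework," *Artificial Intelligence*, 36, 177-221.

JOHNSON, D.S. (1974), "Approximation Algorithms for Combinatorial Problems," *Journal of Computer and System Sciences*, 9, 256-278.

LITTLESTONE, N., and WARMUTH, M. (1986), "Relating Data Compression and Learnability," Technical Report, University of California, Santa Cruz.

MAMMEN, E., and TSYBAKOV, A.B. (1995), "Asymptotical Minimax Recovery of Sets with Smooth Boundaries," *Annals of Statistics*, 23, 502-524.

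MANUKYAN, A., and CEYHAN, E. (2016), "Classification of Imbalanced Data with a Geometric Digraph Family," *Journal of Machine Learning Research*, 17; arXiv:1904.04564.

MANUKYAN, A., and CEYHAN, E. (2017), "Classification Using Proximity Catch Digraphs," arXiv:1705.07600.

MARCHAND, M., and SHAWE-TAYLOR, J. (2002), "The Set Covering Machine," *Journal of Machine Learning Research*, 3, 723-746.

PRIEBE, C.E., DEVINNEY, J.G., and MARCHETTE, D.J. (2001), "On the Distribution of the Domination Number of Random Class Cover Catch Digraphs," *Statistics and Probability Letters*, 55, 239-246.

PRIEBE, C.E., MARCHETTE, D.J., DEVINNEY, J.G., and SOCOLINSKY, D.A. (2003), "Classification Using Class Cover Catch Digraphs," *Journal of Classification*, 20, 3-23.

VAN DER VAART, A.W., and WELLNER, J.A. (1996), *Weak Convergence and Empirical Processes*, Springer.
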